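# Recovering serial correlation under unknown noise: how much of the background must be flat?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stable autoregression of known order, driven by an unknown deterministic background and by i.i.d. noise with an unknown, nondegenerate distribution. Suppose that the noise has all exponential moments, as sub-Gaussian noise does. We show that the coefficients can be estimated consistently whenever the background takes three equal consecutive values at a positive fraction of the time points. The fraction may be arbitrarily small, the locations are unknown, and elsewhere the background is unrestricted. We also determine the shortest run length that suffices for every positive fraction, all stable coefficients and all noise laws with $E\exp(\lambda|\varepsilon|^q)<\infty$ for every $\lambda$. For every autoregressive order, it is two if $q\ge3$ and three if $1\le q<3$, and no finite length suffices if $q<1$. The consistency is uniform over compact classes of coefficients and noise laws. We do not obtain a rate.

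## 1 Introduction

Reaction times, like many series in psychology and neuroscience, are both serially correlated and subject to a drift of no particular form. A drift can imitate correlation, so the two are hard to separate. Wei, Xie and Rahnev (2021) formulated the problem through the model

$$
x_i=f_i+\sum_{j=1}^p\alpha_jx_{i-j}+\varepsilon_i,\qquad i=1,\dots,T. \tag{1}
$$

Here $f$ is a deterministic background and the $\varepsilon_i$ are i.i.d. with an unspecified sub-Gaussian law. They asked which backgrounds and coefficients permit accurate estimation, and called this set the recoverable region.

For a background with $s$ changes of size at most $\delta_0$, their guarantee is informative when $s^{3/2}\delta_0$ is small, and it does not improve as $T$ grows. Their lower bound concerns the coefficients and the background together. Neither bound says when $\alpha=(\alpha_1,\dots,\alpha_p)$, the quantity of scientific interest, can be estimated consistently.

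The difficult case is that of a number of changes proportional to $T$. Changes of the size of the noise cannot be located, and they affect a fixed fraction of the differenced series. If the noise law is also unknown, its shape cannot be used to recognize the unaffected fraction. One might therefore expect an irreducible bias.

We show that there is none. Say that $f$ has a *run of length $m$* at time $i$ if $f_i=f_{i-1}=\dots=f_{i-m+1}$. *For any order $p$, any stable $\alpha$ and any unknown nondegenerate sub-Gaussian noise, a positive fraction of runs of length three makes $\alpha$ consistently estimable.* This covers every background with at most $(1/2-\eta)T$ changes, for fixed $\eta>0$, whatever their sizes and spacing. It also covers backgrounds that are arbitrary on an unknown 99% of the record.

Three cannot be replaced by two in this statement. There are sub-Gaussian noise laws, and backgrounds with a positive fraction of runs of length two, under which AR(1) coefficients $0.96$ and $0.99$ cannot be told apart. Runs of length two do suffice for lighter tails, and the transition occurs at tail exponent three. For tail exponents below one, no run length suffices at every positive fraction.

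Section 2 describes the estimator. Section 3 states the main results and outlines their proofs. Section 4 removes the tail assumption when changes are less frequent, and Section 5 summarizes. Complete proofs are in the appendices.

### 1.1 Related work

The closest results on serial correlation use differencing, in the related model where a piecewise constant mean is added to stationary noise. Chakar et al. (2017) treat a Gaussian AR(1) process with a fixed number of changes. Gallagher et al. (2021) allow AR($p$) noise with four moments and prove consistency for $o(T)$ bounded changes. Tecuapetla-Gómez and Munk (2017) and Liu et al. (2025) estimate autocovariances of finitely dependent noise. The latter allow linearly many changes, provided that every segment exceeds a minimum length and the jumps are $o(T^{1/2})$. To our knowledge, no earlier result gives consistency with an unknown noise law and linearly many changes of arbitrary size and spacing.

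For independent data, high frequencies of the characteristic function can reveal the noise level despite a fixed fraction of arbitrary mean shifts. See Comminges et al. (2021) and Kotekal and Gao (2024), and the earlier work of Butucea and Matias (2005) and Cai and Jin (2010). We borrow this idea, but those methods need the shape of the noise law. Gassiat, Le Corff and Lehéricy (2022) deconvolve with unknown noise when the signal has light tails. Our background has no tail restriction.

Our use of sums of powers of filter coefficients follows Linnik's theory of identically distributed linear forms (Kagan, Linnik and Rao, 1973). That theory starts from an equation between characteristic functions. We have only two inequalities, each containing an unknown factor that may vanish. We handle them with three classical devices: a two-constants estimate, Pisot's countability argument (Salem, 1963), and Pólya peaks (Drasin and Shea, 1972). The versions we need are proved below.

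## 2 Proposed method

### 2.1 Model classes

Write $A(z)=1-\sum_j\alpha_jz^j$, and call $\alpha$ *stable* if $A$ has no zero in $|z|\le1$. A deterministic history can be absorbed into $f_1,\dots,f_p$, which alters the numbers of runs and changes by $O(1)$. We therefore set $x_i=f_i=\varepsilon_i=0$ for $i\le0$.

A *noise class* $\mathcal P$ is a weakly compact set of nondegenerate, mean-zero laws with uniformly bounded variances. Discrete and singular laws are allowed. A law satisfies condition $(\mathrm T_q)$ if

$$
E\exp(\lambda|\varepsilon|^q)<\infty\quad\text{for every }\lambda>0 ,
$$

and a class satisfies it if all its members do. Sub-Gaussian laws satisfy $(\mathrm T_q)$ for $q<2$, and $(\mathrm T_2)$ implies sub-Gaussianity. Bounded laws satisfy every $(\mathrm T_q)$.

For $0<\eta<1$, put

$$
\mathcal F_T(m,\eta)=\{f\in\mathbb R^T:\ f\text{ has a run of length }m\text{ at no fewer than }\eta T\text{ times}\}.
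$$

A *model class* is a product $\mathcal M=\mathcal S\times\mathcal P\times\mathcal F_T$ of a compact set of stable coefficients, a noise class and a set of backgrounds. Only the last factor depends on $T$. We denote its elements by $\theta$.

### 2.2 Minimum distance estimation

Let $\ell=\max(p,2)$ and $Y_i=(x_i,x_{i-1},\dots,x_{i-p-\ell})$ for $p+\ell<i\le T$. Let $\hat P$ be the empirical law of these vectors, and $P_\theta$ the average of their laws under $\theta$. Define

$$
\mathsf d(P,Q)=\sup_{u,g}\Big|\int g(u^\top y)\,(P-Q)(dy)\Big| .
$$

The supremum is over $\|u\|_2\le1$ and $C^1$ functions $g$ whose derivative satisfies $\|\dot g\|_\infty\le1$ and $\|\dot g\|_1\le1$. Following the minimum distance principle (Wolfowitz, 1957), we look for a parameter with $\mathsf d(\hat P,P_\theta)$ small. We do not try to locate the changes.

### 2.3 Tuning procedure

Fix model classes $\mathcal M_1\subset\mathcal M_2\subset\cdots$. Fix also a threshold $\tau_T\to0$ with $\tau_T(T/\log T)^{1/2}\to\infty$, such as $T^{-1/4}$. In the spirit of Donoho (1988), take the smallest $n$ for which some $\hat\theta\in\mathcal M_n$ satisfies

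$$
\mathsf d(\hat P,P_{\hat\theta})<\tau_T . \tag{2}
$$

Report the coefficient vector $\hat\alpha$ of $\hat\theta$, or $0$ if there is no such $n$. The distance $\mathsf d$ is dominated by a multiple of the bounded Lipschitz metric. Each class therefore has a countable $\mathsf d$-dense subset, and choosing its first element that satisfies (2) makes $\hat\alpha$ measurable.

The *default sequence* is $\mathcal M_n=\mathcal S_n\times\mathcal P_n\times\mathcal F_T(3,1/(n+1))$, where

$$
\mathcal S_n=\{\alpha:A(z)\ne0\text{ for }|z|<1+1/n\},\qquad
\mathcal P_n=\{E\varepsilon=0,\ E\varepsilon^2\ge1/n,\ Ee^{\varepsilon^2/n}\le2\}.
$$

With this choice the estimator needs only the order $p$.

## 3 The recoverable region

### 3.1 Main insight: the critical run length

Call $\mathcal M$ *recoverable* if some estimator satisfies

$$
\lim_{T\to\infty}\ \sup_{\theta\in\mathcal M}\mathrm{pr}_\theta(\|\hat\alpha-\alpha\|_2>\delta)=0\quad\text{for every }\delta>0. \tag{3}
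$$

Fix $p\ge1$. Let $m^*(q)$ be the least $m$ such that $\mathcal S\times\mathcal P\times\mathcal F_T(m,\eta)$ is recoverable for every $\mathcal S$, every $\eta$ and every $\mathcal P$ satisfying $(\mathrm T_q)$. Theorems 1 and 2 give

$$
m^*(q)=\begin{cases}\infty,&0<q<1,\\ 3,&1\le q<3,\\ 2,&q\ge3.\end{cases} \tag{4}
$$

The answer does not depend on $p$.

To see why runs help, filter the series with a candidate polynomial $A$ and take differences. If $A$ is correct, a positive fraction of the output is pure differenced noise. The output distribution then cannot be much smoother than that noise. A rival model, however, smooths every output value by its own filtered noise. Each of two rival models thus forces the other's noise to be smooth, and we determine when these two demands are incompatible.

### 3.2 Preliminaries

Primes refer to a second model and never denote derivatives. For stable $\alpha\ne\alpha'$, put $H=A/A'=1+h_1z+h_2z^2+\cdots$ and

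$$
(1-z^k)H(z)=\sum_{j\ge0}c_{k,j}z^j,\qquad \frac{1-z^k}{H(z)}=\sum_{j\ge0}c'_{k,j}z^j .
$$

These coefficients decay geometrically, and $c_{k,0}=c'_{k,0}=1$. Since $H$ is not constant, at least one of $H$ and $1/H$ is not a polynomial. For $\gamma>0$ define

$$
N_k(\gamma)=\sum_j|c_{k,j}|^\gamma,\qquad N'_k(\gamma)=\sum_j|c'_{k,j}|^\gamma .
$$

We write $\phi,\phi'$ for the characteristic functions of the noises, and $\hat\mu(t)=\int e^{\mathrm itx}\mu(dx)$. The variables $D$ and $D'$ are differences of two independent copies of $\varepsilon$ and of $\varepsilon'$. The backshift operator is $B$.

### 3.3 Upper bound

**Theorem 1 (Consistency).** *Suppose that each class $\mathcal M_n=\mathcal S\times\mathcal P\times\mathcal F_T(m,\eta)$ in Section 2.3 satisfies one of the following:*

*(a) $m=3$ and $\mathcal P$ satisfies $(\mathrm T_1)$;*

*(b) $m=2$ and $\mathcal P$ satisfies $(\mathrm T_3)$;*

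*(c) $m=2$, $\mathcal P$ satisfies $(\mathrm T_1)$, $p=1$ and $\mathcal S\subset(-1,4/5]$.*

*Then $\hat\alpha$ satisfies (3) on every $\mathcal M_n$. In particular, every class of one of these types is recoverable.*

The default sequence satisfies (a). A single estimator is therefore consistent for all stable coefficients, all nondegenerate sub-Gaussian laws and all positive fractions of runs of length three.

A background with $s$ changes has at least $T-2-2s$ runs of length three and at least $T-1-s$ of length two. Thus (a) tolerates any limiting change rate below $1/2$, while (b) and (c) tolerate any rate below $1$.

**Remark 1.** Runs need not be exact. By stability, replacing $f$ by $\tilde f$ moves $P_\theta$ by at most $CT^{-1}\|f-\tilde f\|_1$ in $\mathsf d$. The proof therefore also covers backgrounds within $\ell_1$ distance $o(T\tau_T)$ of the class. In case (a) with $\eta\le1/4$, this includes every background of total variation $o(T\tau_T)$, as one sees by freezing $f$ on consecutive blocks of three.

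### 3.4 Lower bound

Say that $\alpha$ and $\alpha'$ are *confounded* over $(\mathcal P,\mathcal F_T)$ if every estimator $\tilde\alpha$ satisfies

$$
\liminf_{T\to\infty}\ \sup_{\theta\in\{\alpha,\alpha'\}\times\mathcal P\times\mathcal F_T}\mathrm{pr}_\theta\Big(\|\tilde\alpha-\alpha(\theta)\|_2\ge\tfrac12\|\alpha-\alpha'\|_2\Big)\ge\tfrac12 .
$$

**Theorem 2 (Impossibility).** *Fix $p\ge1$.*

*(a) Let $q<1$ and $m\ge1$. Any two distinct stable coefficient vectors are confounded over $(\mathcal P,\mathcal F_T(m,\eta))$, for some $\eta>0$ and a class $\mathcal P$ consisting of one symmetric law satisfying $(\mathrm T_q)$.*

*(b) Let $q<3$. Some two distinct stable coefficient vectors are confounded over $(\mathcal P,\mathcal F_T(2,\eta))$, for some $\eta>0$ and a class $\mathcal P$ of at most two symmetric laws satisfying $(\mathrm T_q)$.*

*(c) If $m=1$, so that the background is unrestricted, any two distinct stable coefficient vectors are confounded for every noise law.*

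For runs of length two and sub-Gaussian noise, an explicit function decides each pair, apart from a boundary case.

**Theorem 3 (Criterion for runs of length two).** *Let $\alpha\ne\alpha'$ be stable.*

*(a) If $N_1(\gamma)N'_1(\gamma)>4$ for all $\gamma\in(3/2,2)$, then $\{\alpha,\alpha'\}\times\mathcal P\times\mathcal F_T(2,\eta)$ is recoverable for every $\eta$ and every $\mathcal P$ satisfying $(\mathrm T_1)$.*

*(b) If $N_1(\gamma)N'_1(\gamma)<4$ for some $\gamma\in(3/2,2)$, then $\alpha$ and $\alpha'$ are confounded over $(\mathcal P,\mathcal F_T(2,\eta))$ for some $\eta>0$. Here $\mathcal P$ consists of a symmetric law and a rescaling of it, and satisfies $(\mathrm T_q)$ for all $q<\gamma/(\gamma-1)$. In particular, these laws are sub-Gaussian.*

For $p=1$, $(\alpha,\alpha')=(0.96,0.99)$ and $\gamma=1.8$, formula (12) below gives $N_1N'_1\approx3.99988$.

### 3.5 Proof outline

Theorem 1 rests on three propositions. The first turns a failure of consistency into inequalities between characteristic functions.

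**Proposition 1.** *Let $\theta_n,\theta'_n$ lie in a model class with horizons $T_n\to\infty$, and let $\mathsf d(P_{\theta_n},P_{\theta'_n})\to0$. Suppose that their coefficients converge to $\alpha\ne\alpha'$, and their noise characteristic functions to $\phi,\phi'$. Then for each $k\le\ell$ there are sub-probability measures $\mu_k,\mu'_k$ such that, for all real $t$,*

$$
|\hat\mu_k(t)|\,|\phi(t)|^2\le\prod_j|\phi'(c_{k,j}t)|,\qquad
|\hat\mu'_k(t)|\,|\phi'(t)|^2\le\prod_j|\phi(c'_{k,j}t)|. \tag{5}
$$

*Moreover, $\mu_k\{0\}\ge\liminf_nT_n^{-1}\#\{i:f_{n,i}=f_{n,i-k}\}$, and likewise for $\mu'_k$.*

If $|\phi(t)|=\exp(-a|t|^\gamma)$ and $|\phi'(t)|=\exp(-a'|t|^\gamma)$, then (5) suggests $2a\ge a'N_k$ and $2a'\ge aN'_l$, and hence $N_kN'_l\le4$. The next result reaches this conclusion with no assumption on how, or whether, the characteristic functions decay.

**Proposition 2.** *Let $\alpha\ne\alpha'$ be stable, and let the two noise laws be nondegenerate with finite variance. Suppose that (5) holds with $\mu_k\{0\},\mu'_k\{0\}>0$ for every $k$ in a finite set $K\ni1$. Assume either that*

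*(i) both laws satisfy $(\mathrm T_1)$, or that*

*(ii) $K=\{1,\dots,\ell\}$ and all these atoms exceed $1/2$.*

*Then there is $\gamma>0$ with $N_k(\gamma)N'_l(\gamma)\le4$ for all $k,l\in K$. If both laws satisfy $(\mathrm T_3)$, one can take $\gamma\le3/2$.*

The third proposition says when this is impossible.

**Proposition 3.** *Let $\alpha\ne\alpha'$ be stable.*

*(a) $\max(N_1,N_2)\max(N'_1,N'_2)>4$ for every $\gamma>0$.*

*(b) $N_1N'_1>4$ for every $\gamma\in(0,3/2]\cup[2,\infty)$.*

*(c) If $p=1$ and $\alpha,\alpha'\le4/5$, then $N_1N'_1>4$ for every $\gamma>0$.*

*(d) If $p=1$, $\gamma\in(3/2,2)$ and $(\alpha,\alpha')=(1-2h,1-h)$, then $N_1N'_1<4$ for all small $h>0$.*

The tail exponent $3$ in (4) is the Hölder conjugate of the exponent $3/2$ here.

Theorem 3(b) requires matching the laws of entire trajectories. We construct a noise that is a convolution factor of a sum of exponential variables. A decoupling lemma for such sums then reduces the problem to one dimension.

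## 4 Extension to heavy-tailed noise

Reaction times are strongly skewed, and laws such as the gamma and the log-normal violate $(\mathrm T_1)$. By Theorem 2(a), we cannot drop the tail condition and still allow an arbitrarily small fraction of runs. We can still allow linearly many changes.

**Theorem 4 (No tail condition beyond finite variance).** *The conclusion of Theorem 1 also holds for classes $\mathcal S\times\mathcal P\times\mathcal F_T$ in which $\mathcal P$ is any noise class and, for some $\eta>0$, every $f\in\mathcal F_T$ has at most $(1-\eta)T/\{2\max(p,2)\}$ changes.*

For AR(1) and AR(2) series, this permits any limiting change rate below $1/4$.

## 5 Summary

We have determined the shortest run length which, occurring at any positive fraction of times, makes serial correlation recoverable under an unknown noise law. The answer (4) depends only on the tail exponent. For sub-Gaussian noise it is three.

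The results have limits. The consistency proof uses compactness and gives no rate. We do not give an efficient algorithm for (2), or confidence intervals. The counterexamples use a small fraction $\eta$, and those of Theorem 3(b) use jumps that grow with $T$. We do not claim that the change rates $1/2$ and $1/\{2\max(p,2)\}$ are optimal.

## Appendix A Background knowledge

We use three standard results.

**Wiener's theorem** (Katznelson, 2004). For a finite measure $\mu$ on $\mathbb R$, we have $(2r)^{-1}\int_{-r}^r|\hat\mu|^2\to\sum_x\mu\{x\}^2$ as $r\to\infty$. Hence, if $|\hat\mu|\le|\hat\nu|$ and $\mu$ has an atom, so does $\nu$.

**Kolmogorov–Rogozin inequality** (Petrov, 1995). If $n$ independent variables each have no atom larger than $a<1$, their sum has no atom larger than $C\{n(1-a)\}^{-1/2}$.

**Vapnik–Chervonenkis inequality** (Vershynin, 2018, Section 8.3). For independent $Y_1,\dots,Y_n\in\mathbb R^d$,

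$$
E\sup_S\Big|\sum_i\{1_S(Y_i)-\mathrm{pr}(Y_i\in S)\}\Big|\le C_d\,n^{1/2},
$$

where $S$ ranges over half-spaces. The proof, by symmetrization and chaining, does not require identical distributions.

## Appendix B Proofs

### B.1 Proofs of Theorems 1, 3(a) and 4

**Lemma 1.** *Uniformly over a model class, $E_\theta\,\mathsf d(\hat P,P_\theta)\le C(\log T/T)^{1/2}$.*

*Proof.* We have $x_i=Ex_i+\sum_{j<i}a_j\varepsilon_{i-j}$, where the coefficients $a_j$ of $1/A$ decay geometrically, uniformly on $\mathcal S$. Truncate the sum at $J=\lceil C\log T\rceil$. The test functions are Lipschitz, so this changes the expected distance by $O(1/T)$.

The truncated vectors $Y_i$ are independent within each residue class modulo $J+p+\ell+1$. Also,

$$
\int g(u^\top y)\,(P-Q)(dy)=\int\dot g(r)\,(P-Q)\{u^\top y>r\}\,dr,
$$

so $\mathsf d$ is at most the discrepancy over half-spaces. Apply the Vapnik–Chervonenkis inequality in each residue class and add. The result is $O\{(J/T)^{1/2}\}$. ∎

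*Proof of Theorems 1, 3(a) and 4.* Fix $n$ and $\theta\in\mathcal M_n$. By Lemma 1, $\theta$ satisfies (2) with probability tending to one uniformly. On that event the classes being nested gives $\hat\theta\in\mathcal M_n$, and $\mathsf d(P_{\hat\theta},P_\theta)<2\tau_T$. It therefore suffices to show that

$$
\sup\{\|\alpha-\alpha'\|_2:\ \theta,\theta'\in\mathcal M_n,\ \mathsf d(P_\theta,P_{\theta'})<2\tau_T\}\to0 .
$$

If this fails, compactness gives sequences as in Proposition 1, whose limiting noise laws belong to $\mathcal P$.

In Theorem 1(a), Proposition 2(i) applies with $K=\{1,2\}$ and contradicts Proposition 3(a). In Theorem 1(b) and (c), it applies with $K=\{1\}$ and contradicts Proposition 3(b) and (c), respectively. In Theorem 3(a), it contradicts the hypothesis combined with Proposition 3(b).

In Theorem 4, for each $k\le\ell$, at most $(1-\eta)T/2$ indices $i>k$ have $f_i\ne f_{i-k}$. The atoms are then at least $(1+\eta)/2$, and Proposition 2(ii) contradicts Proposition 3(a). ∎

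*Proof of Proposition 1.* The quantity $(1-B^k)A_n(B)x_i$ is a linear functional of $Y_i$ with bounded coefficients. Under $\theta_n$ it equals $f_{n,i}-f_{n,i-k}+\varepsilon_i-\varepsilon_{i-k}$. Its law under $P_{\theta_n}$ is therefore $\mu^{(n)}*\mathcal L(D_n)$, where $\mu^{(n)}$ is the empirical law of the differences $f_{n,i}-f_{n,i-k}$.

Under $\theta'_n$, the same functional is a constant plus $\sum_{j<i}c^{(n)}_{k,j}\varepsilon'_{i-j}$, with coefficients computed from $A_n/A'_n$. Replace this sum by the infinite series, which has the law of a variable $W_n$ not depending on $i$. Integrals of Lipschitz functions change by $O(1/T_n)$, and the average law becomes $\nu^{(n)}*\mathcal L(W_n)$ for a probability measure $\nu^{(n)}$.

The coefficients converge and decay uniformly, and the first moments are bounded. Hence $D_n\to D$ and $W_n\to W=\sum_jc_{k,j}\varepsilon'_j$ in law. Along a subsequence, $\mu^{(n)}\to\mu_k$ and $\nu^{(n)}\to\nu$ vaguely. Since $\{0\}$ is compact, $\mu_k\{0\}\ge\limsup\mu^{(n)}\{0\}$ along it.

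For $g\in C_c^1$, the functions $Eg(\cdot+D_n)$ and $Eg(\cdot+W_n)$ converge uniformly to continuous functions that vanish at infinity. So $\mathsf d(P_{\theta_n},P_{\theta'_n})\to0$ implies

$$
\mu_k*\mathcal L(D)=\nu*\mathcal L(W).
$$

Take Fourier transforms and use $|\hat\nu|\le1$. This gives the first inequality in (5), and the second follows by symmetry. ∎

### B.2 Proof of Proposition 2

We need four lemmas. The first two remove the factor $\hat\mu_k$ from (5).

**Lemma 2 (Two constants).** *Let $F$ be entire, $t$ real, and $|F|\le M$ on $|z-t|\le2r$. Suppose that $|F|\le a$ on a compact set $E\subset[t-r,t+r]$ of length at least $\beta r$, where $0<a\le M$. Then $|F|\le M(a/M)^{\beta/25}$ on $|z-t|\le r$.*

*Proof.* Rescale to $t=0$ and $r=1$. The Green potential

$$
U(z)=\int_E\log\frac{|4-zw|}{2|z-w|}\,dw
$$

is continuous on $|z|\le2$, harmonic off $E$, and zero on $|z|=2$. It satisfies $U\le2\log3+2<5$. For $|z|\le1$ the integrand is at least $\log(5/4)$, so $U\ge\beta/5$ there.

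The function $\log|F/M|+\frac15U\log(M/a)$ is subharmonic off $E$, and nonpositive on $E$ and on $|z|=2$. The maximum principle completes the proof. ∎

**Lemma 3.** *Let $\varepsilon$ satisfy $(\mathrm T_1)$, and let $\mu$ be a sub-probability measure with $\mu\{0\}=\eta>0$. For every $\kappa\in(0,1)$ there are $C,R$ such that*

$$
|\phi(t)|^2\le C\sup_{|u-t|\le R}\big\{|\hat\mu(u)|\,|\phi(u)|^2\big\}^{1-\kappa}\qquad(t\in\mathbb R).
$$

*Proof.* By dominated convergence,

$$
\frac1{2r}\int_{t-r}^{t+r}\hat\mu(u)\,du=\int e^{\mathrm itx}\frac{\sin rx}{rx}\,\mu(dx)\to\eta\qquad(r\to\infty),
$$

uniformly in $t$. Since $|\hat\mu|\le1$, there is $r_0$ such that the closed set $E=\{|\hat\mu|\ge\eta/2\}$ has length at least $\eta r/2$ in every interval $[t-r,t+r]$ with $r\ge r_0$.

The function $F(z)=\phi(z)\phi(-z)$ is entire, equals $|\phi|^2$ on $\mathbb R$, and is bounded on each horizontal strip. Choose $n$ with $(1-\eta/50)^n\le\kappa$, and put $R=2^nr_0$. Let $a\in(0,1]$ be the maximum of $F$ on $E\cap[t-R,t+R]$. Let $M_j$ be the larger of $a$ and the maximum of $|F|$ on $|z-t|\le2^jr_0$.

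Lemma 2 gives $M_j/a\le(M_{j+1}/a)^{1-\eta/50}$ for $j<n$. As $M_n$ is bounded independently of $t$, iteration gives $F(t)\le Ca^{1-\kappa}$. Finally, $F\le(2/\eta)|\hat\mu|F$ on $E$. ∎

The next lemma deals with singular noise, whose characteristic function need not decay.

**Lemma 4.** *If $H$ is not a polynomial and $\varepsilon'$ has no atoms, then $\prod_j|\phi'(c_{1,j}t)|\to0$ as $t\to\infty$.*

*Proof.* Write $c_j=c_{1,j}$, let $d\ge1$ be the degree of $A'$, and put $v_j=(c_j,\dots,c_{j+d-1})^\top$. For $j\ge p+1$ we have $v_{j+1}=\mathbf Mv_j$, where the companion matrix $\mathbf M$ is invertible with spectral radius below one. None of these $v_j$ vanishes, because $H$ is not a polynomial.

Suppose that the product is bounded away from zero along $t_n\to\infty$. Then

$$
\sup_n\sum_jE\{1-\cos(c_jt_nD')\}=\sup_n\sum_j\{1-|\phi'(c_jt_n)|^2\}<\infty .
$$

Let $j_n$ be the first $j\ge p+1$ with $\|t_nv_j\|\le1$. Then $j_n\to\infty$, and eventually $\|t_nv_{j_n}\|\ge1/\|\mathbf M^{-1}\|$. Along a subsequence, $t_nv_{j_n}\to v\ne0$, so $t_nv_{j_n-l}\to\mathbf M^{-l}v$ for each $l\ge0$.

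Put $b_l=\lim_nt_nc_{j_n-l}$. Fatou's lemma gives $E\sum_l\{1-\cos(b_lD')\}<\infty$. Since $\mathbf M^{-l}v=(b_l,\dots,b_{l-d+1})^\top$ for $l\ge d-1$, the vector $D'v$ almost surely belongs to

$$
\Gamma=\{w\in\mathbb R^d:\ \operatorname{dist}(\mathbf M^{-l}w,2\pi\mathbb Z^d)\to0\text{ as }l\to\infty\}.
$$

We show that $\Gamma$ is countable. Put $\delta=1/(1+\|\mathbf M^{-1}\|)$. To each $w\in\Gamma$, assign an index $l_0$ from which the distance stays below $\delta$, together with the nearest lattice point at $l_0$. Suppose that $w$ and $\tilde w$ receive the same pair. If their nearest lattice points agree at some $l\ge l_0$, those at $l+1$ are within $2\delta(1+\|\mathbf M^{-1}\|)=2$ of each other, and so also agree. Thus $\mathbf M^{-l}(w-\tilde w)$ is bounded. As $\mathbf M^l\to0$, this forces $w=\tilde w$.

So $D'$ is concentrated on a countable set. This is impossible when $\varepsilon'$ has no atoms. ∎

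**Lemma 5 (Pólya peaks).** *Let $\Psi\ge0$ be continuous, nondecreasing, unbounded and $O(t^\rho)$. There are $\gamma\in[0,\rho]$ and $t_n\to\infty$ such that $\liminf_n\Psi(\lambda t_n)/\Psi(t_n)\ge\lambda^\gamma$ for every $\lambda>0$.*

*Proof.* Let $v(y)=\log\Psi(e^y)$ on a half-line $[y_0,\infty)$ where it is finite. Fix $n$. For large $Y$, let $g(y)=(\rho+1/n)y$ on $y\le Y$, and continue it by

$$
\dot g(y)=\{\rho+1/n-(y-Y)/n\}_+\qquad(y\ge Y).
$$

Since $g$ is eventually constant, $v-g$ attains its minimum at some $y_n$. As $Y\to\infty$ we have $(v-g)(Y)\to-\infty$, while $v-g$ stays fixed on $[y_0,y_0+n]$. So we can choose $Y$ with $y_n>y_0+n$. For $u\ge-n$,

$$
v(y_n+u)-v(y_n)\ge g(y_n+u)-g(y_n)\ge\dot g(y_n)u-u^2/(2n).
$$

Take $t_n=e^{y_n}$, and pass to a subsequence along which $\dot g(y_n)$ converges. ∎

*Proof of Proposition 2.* By symmetry, assume that $H$ is not a polynomial. Infinitely many $c_{1,j}$ are then nonzero. In case (i), Lemma 3 and (5) show that for $k\in K$ and $\kappa\in(0,1)$,

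$$
|\phi(t)|^2\le C\sup_{|u-t|\le R}\prod_j|\phi'(c_{k,j}u)|^{1-\kappa}. \tag{6}
$$

The same holds with the two models exchanged. In case (ii), $|\hat\mu_k|\ge2\mu_k\{0\}-1>0$, so both statements hold even with $R=\kappa=0$.

*Step 1: both characteristic functions tend to zero.* Suppose that $\varepsilon'$ has an atom. Then so does $\mu'_1*\mathcal L(D')$. Since $c'_{1,0}=1$, the second inequality in (5) and Wiener's theorem show that $\varepsilon$ has an atom. The first inequality then shows that $\sum_jc_{1,j}\varepsilon'_j$ has an atom. This contradicts the Kolmogorov–Rogozin inequality, applied to arbitrarily many nonzero terms.

So $\varepsilon'$ has no atoms. Lemma 4 and (6) give $\phi(t)\to0$, and the exchanged form of (6) gives $\phi'(t)\to0$.

*Step 2: an inequality for the envelopes.* Define

$$
\Psi(t)=-\log\sup_{u\ge t}|\phi(u)|\qquad(t\ge0),
$$

and define $\Psi'$ likewise. Both are nondecreasing, vanish at zero and tend to infinity. In case (i) they are finite by analyticity.

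In case (ii), let $k\le p$ be the first positive index with $h_k\ne0$. Then $c_{k,k}=h_k-1$ and $c'_{k,k}=-h_k-1$, and one of these has modulus $\lambda=1+|h_k|$. Use (6) and its exchanged form with $R=\kappa=0$, keeping this coefficient in one and the leading coefficient in the other. We obtain

$$
\Psi(\lambda t)\le4\Psi(t)+C\qquad(t\ge0), \tag{7}
$$

and the same for $\Psi'$. Both are finite near zero, hence everywhere.

In either case the envelopes are therefore continuous. From (6),

$$
2\Psi(t)\ge(1-\kappa)\sum_j\Psi'\{|c_{k,j}|(t-R)\}-\log C\qquad(t>R).
$$

Substitute the exchanged inequality into finitely many terms, and absorb the constants using $\Psi\to\infty$. For all $k,l\in K$, $\kappa\in(0,1)$ and $J<\infty$, we get

$$
4\Psi(t)\ge(1-\kappa)\sum_{i,j\le J}\Psi\{(1-\kappa)|c_{k,i}c'_{l,j}|\,t\}\quad\text{for all large }t. \tag{8}
$$

*Step 3: polynomial growth.* In case (ii), (7) gives $\Psi(t)=O(t^\rho)$ for some $\rho$.

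In case (i) we first show that $h_1\ne0$. Otherwise both sequences $c_{1,\cdot}$ and $c'_{1,\cdot}$ begin with $1,-1$. Choose $j\ge2$ with $c_{1,j}\ne0$. Multiply the two inequalities in (5) and cancel $|\phi\phi'|^2$, whose zeros are isolated. This gives $|\hat\mu_1(t)\hat\mu'_1(t)|\le|\phi'(c_{1,j}t)|\to0$. But $\mu_1*\mu'_1$ has an atom, which contradicts Wiener's theorem.

Some product $|c_{1,i}c'_{1,j}|$ therefore equals $1+|h_1|>1$. By (8), $\Psi(\lambda t)\le8\Psi(t)$ for some $\lambda>1$ and all large $t$. Again $\Psi(t)=O(t^\rho)$.

Under $(\mathrm T_3)$, Young's inequality gives $|\phi(z)|\le C\exp(C|z|^{3/2})$. Apply Lemma 2 to $\phi$ with centre $0$, $r=2t$ and $E=[t,2t]$. Since $\phi(0)=1$, we obtain $\Psi(t)=O(t^{3/2})$.

*Step 4: the exponent.* Evaluate (8) at the points $t_n$ of Lemma 5 and divide by $\Psi(t_n)$. Let $n\to\infty$, then $\kappa\to0$, then $J\to\infty$. The result is $\sum|c_{k,i}c'_{l,j}|^\gamma\le4$, summed over the nonzero products. Infinitely many are nonzero when $k=l=1$, so $\gamma>0$. The sum is then $N_k(\gamma)N'_l(\gamma)$. ∎

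### B.3 Proof of Proposition 3

Exchanging the models changes the sign of $h=h_1=\alpha'_1-\alpha_1$, so assume $h\ge0$. The four sequences begin as follows:

$$
\begin{aligned}
c_{1,\cdot}&=(1,\ h-1,\dots),& c'_{1,\cdot}&=(1,\ -1-h,\dots),\\
c_{2,\cdot}&=(1,\ h,\ h_2-1,\dots),& c'_{2,\cdot}&=(1,\ -h,\ h^2-h_2-1,\dots).
\end{aligned}
$$

If $h=0$, then $N_1,N'_1\ge2$ with one inequality strict, and (a)–(c) hold. From now on let $h>0$.

*The ranges $\gamma\le1$ and $\gamma\ge2$.* Since $\sum_{j\ge1}c_{1,j}=-1$, subadditivity gives $N_1\ge2$ for $\gamma\le1$, while $N'_1>2$. For $\gamma\ge2$, the power mean inequality gives

$$
\frac{N_1N'_1}4\ge\Big\{\frac{1+(1-h)^2}2\cdot\frac{1+(1+h)^2}2\Big\}^{\gamma/2}=(1+h^4/4)^{\gamma/2}>1 .
$$

It remains to treat $\gamma=1+b$ with $0<b<1$. Put $d_k=(-1)^k\binom\gamma k$, which is positive for $k\ge2$. For $0<x<1$, the binomial series gives

$$
Z(x):=\{1+(1-x)^\gamma\}\{1+(1+x)^\gamma\}=4-(1-b^2)x^2+\sum_{k\ge2}(d_k+2d_{2k})x^{2k}. \tag{9}
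$$

*Part (a).* Suppose that the product is at most $4$. Since $N'_1>2$, we can write $\max(N_1,N_2)=1+r^\gamma$ with $r<1$. Then $|1-h|\le r$ and $h^\gamma+|1-h_2|^\gamma\le r^\gamma$. With $x=1-r$, this gives $0<x\le h\le1-x$, so $x\le1/2$. By concavity,

$$
1-h_2\le(r^\gamma-h^\gamma)^{1/\gamma}\le r-h^\gamma r^{-b}/\gamma .
$$

Hence $1+h_2-h^2\ge1+x+h^\gamma r^{-b}/\gamma-h^2$. Bounding $|\cdot|^\gamma$ below by its tangent at $1+x$, we find

$$
\begin{aligned}
N'_2&\ge1+(1+x)^\gamma+(1+x)^b\big[h^\gamma\{(1+x)^{-b}+(1-x)^{-b}\}-\gamma h^2\big]\\
&\ge1+(1+x)^\gamma+2h^\gamma-\gamma h^2 .
\end{aligned}
$$

The function $2h^\gamma-\gamma h^2$ increases on $[0,1]$. As $x\le1/2$, it is therefore at least

$$
2x^\gamma-\gamma x^2\ge(2^{2-b}-1-b)x^2\ge(1-b)(1+2\log2)x^2>(1-b^2)x^2 .
$$

So $(1+r^\gamma)N'_2>Z(x)+(1-b^2)x^2\ge4$, a contradiction.

*Part (b).* Stability forces the tail of $c'_{1,\cdot}$ to be large. Indeed, $(1-z)/H(z)>0$ for $0<z<1$, so $\sum_{j\ge2}c'_{1,j}z^j>(1+h)z-1$. Hölder's inequality gives

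$$
\sum_{j\ge2}|c'_{1,j}|^\gamma\ge(1+h-1/z)_+^\gamma\,(z^{-\gamma/b}-1)^b .
$$

Take $1/z=1+bh/(1+2b)$. Two applications of Bernoulli's inequality yield

$$
\sum_{j\ge2}|c'_{1,j}|^\gamma\ge\Big(\frac{(1+b)h}{1+2b}\Big)^{1+2b}\ge(1-b)h^{1+2b}. \tag{10}
$$

If $h\ge1$, then $N_1N'_1\ge N'_1\ge2+2^{1+b}-b>4$. This holds for every $b\in(0,1)$.

Now let $h<1$ and $b\le1/2$, so that the right side of (10) is at least $(1-b)h^2$. Put $y=1-h$ and $\beta_k=d_k/\{b(1-b)\}$. By (9) and (10),

$$
\frac{N_1N'_1-4}{b(1-b)h^2}\ge-1+\frac{y^{3/2}}b+\sum_{k\ge2}(\beta_k+2\beta_{2k})h^{2k-2}. \tag{11}
$$

We have $\beta_2=\frac12+\frac b{1-b}$. The recursion $\beta_{k+1}=\beta_k(k-\gamma)/(k+1)$ gives

$$
\beta_3=\frac{1+b}6\ge\frac16,\qquad\beta_4=\frac{(1+b)(2-b)}{24}\ge\frac1{12},\qquad\beta_5\ge\frac1{24},\qquad\beta_6\ge\frac7{288}.
$$

The series in (11) is therefore at least

$$
\Big(\frac b{1-b}+\frac23\Big)h^2+\frac{31h^4+12h^6+5h^8}{144}\ge\Big(\frac b{1-b}+\frac23\Big)h^2+\frac{h^5}3,
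$$

by the weighted arithmetic–geometric mean inequality. Also, $\frac b{1-b}h^2+\frac{1-b}by^{3/2}\ge2hy^{3/4}$. So the right side of (11) is at least

$$
(h+y^{3/4})^2-1-\tfrac13y(h^2+h^3+h^4).
$$

This is positive, because

$$
(h+y^{3/4})^2-1\ge2y(y^{-1/4}-1)\ge\frac y2\log\frac1y\ge y\Big(\frac h2+\frac{h^2}4+\frac{h^3}6+\frac{h^4}8\Big)
$$

and $h/2>h^2/12+h^3/6+5h^4/24$.

*Parts (c) and (d).* For $p=1$, summing geometric series gives

$$
N_1=1+|1-h|^\gamma+h^\gamma\psi(\alpha'),\quad N'_1=1+(1+h)^\gamma+h^\gamma\psi(\alpha),\quad\psi(a)=\frac{(1-a)^\gamma}{1-|a|^\gamma}. \tag{12}
$$

For (c), the case $h\ge1$ was settled after (10). If $a\le4/5$, then $\psi(a)\ge(1-a)^b/\gamma\ge5^{-b}/\gamma$. So for $h<1$,

$$
N_1N'_1\ge4-(1-b^2)h^2+4\cdot5^{-b}h^2/(1+b).
$$

It suffices that $(1+b)^2(1-b)5^b<4$. For $b\le3/4$ the left side is at most $(32/27)5^{3/4}<4$. For $b\ge3/4$ it is at most $5\cdot49/64<4$.

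For (d), use $\psi(a)\le(1-a)^b$ for $0<a<1$. Then

$$
N_1N'_1=4-(1-b^2)h^2+O(h^{1+2b}),
$$

which is below $4$ for small $h$ when $b>1/2$. ∎

### B.4 Proofs of Theorems 2 and 3(b)

In each case we draw the two backgrounds at random, independently of the noise. Suppose that each lies in $\mathcal F_T$ with probability tending to one, and that the two resulting laws of $x_{1:T}$ are at total variation distance $o(1)$. Then the two error probabilities of any test sum to at least $1-o(1)$, and the pair is confounded.

Write $\mathbf A,\mathbf A'$ for the $T\times T$ lower triangular matrices of $A(B),A'(B)$. Model (1) is $x=\mathbf A^{-1}(f+\varepsilon)$.

*Proof of Theorem 2(c).* Take $f=\mathbf A(\mathbf A')^{-1}\tilde\varepsilon$, where $\tilde\varepsilon$ is an independent copy of the noise vector. Then $x=(\mathbf A')^{-1}\tilde\varepsilon+\mathbf A^{-1}\varepsilon$. The symmetric construction under $\alpha'$ gives the same law. ∎

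*Proof of Theorem 2(a).* We combine a construction of Ingham (1934) with the idea behind the quantization theorem (Widrow and Kollár, 2008).

Fix $q<r<1$, and let $a_n=cn^{-1/r}$ with $\sum a_n\le1/2$. Put $\omega(x)=\prod_n\sin(a_nx)/(a_nx)$. Counting the factors with $a_n|x|\ge e$ gives $|\omega(x)|\le C\exp(-c_1|x|^r)$. The Fourier transform of $\omega^2$ is supported in $[-1,1]$. Let the noise density $w$ be proportional to $\omega^2*\omega^2$. It is symmetric, continuous and everywhere positive. It satisfies $(\mathrm T_q)$, and $\hat w$ vanishes outside $[-1,1]$.

By Poisson summation,

$$
\sum_{n\in\mathbb Z}w(n-v)e^{\mathrm iun}=\hat w(u)e^{\mathrm iuv}\qquad(|u|\le1,\ v\in\mathbb R). \tag{13}
$$

Given $v\in\mathbb R^T$, let $Q(v)$ have independent integer coordinates with $\mathrm{pr}(Q_i=n)=w(n-v_i)$. Taking $u=0$ in (13) shows that these are probabilities. Comparing characteristic functions shows that $Q(v)+\varepsilon$ has the law of $v+\zeta$, where $\zeta$ has i.i.d. coordinates with density $w*w$.

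Take $f=Q(v)$ with $v=\mathbf A(\mathbf A')^{-1}\tilde\zeta$, where $\tilde\zeta$ is an independent copy of $\zeta$. Then $x$ has the law of $(\mathbf A')^{-1}\tilde\zeta+\mathbf A^{-1}\zeta$. The symmetric construction under $\alpha'$ gives exactly the same law.

It remains to count runs. The operator norm of $\mathbf A(\mathbf A')^{-1}$ is bounded, so $\|v\|_2^2\le CT$ with probability tending to one. Split time into blocks of length $m$. For a large constant $V$, at least half of the blocks then have all $|v_i|\le V$. Given $v$, the background vanishes on each such block independently, with probability at least $(\min_{|u|\le V}w(u))^m>0$. So $f\in\mathcal F_T(m,\eta)$ with probability tending to one, for some $\eta>0$. ∎

For Theorem 3(b), write $U\preceq V$ if $V$ has the law of $U$ plus an independent random vector. This relation is transitive, and is preserved by linear maps and independent sums. Fix $\gamma$ as in the theorem, and put

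$$
b_n=n^{-1/\gamma},\qquad\xi=\sum_{n\ge1}b_n(E_n-\tilde E_n),\qquad\Pi(z)=\prod_{n\ge1}(1+b_n^2z^2),
$$

where the $E_n,\tilde E_n$ are independent standard exponential variables. The characteristic function of $\xi$ is $1/\Pi$.

**Lemma 6 (Decoupling).** *Let $a_1,\dots,a_r$ be real, and let $w_k>0$ with $\sum_kw_k\le1$. If the $\xi_k$ are independent copies of $\xi$, then $(a_k\xi)_{k\le r}\preceq(a_k\xi_k/w_k)_{k\le r}$.*

*Proof.* For $u\in\mathbb R^r$, put $e_{n,k}=1-\mathrm ib_na_ku_k/w_k$. Then

$$
\chi_n(u):=\frac{1-\mathrm ib_n\sum_ka_ku_k}{\prod_ke_{n,k}}=\Big(1-\sum_kw_k\Big)\prod_ke_{n,k}^{-1}+\sum_kw_k\prod_{j\ne k}e_{n,j}^{-1}.
$$

This is a convex combination of characteristic functions. The ratio of the characteristic functions of the two vectors is $\prod_n|\chi_n(u)|^2$. It is a continuous limit of characteristic functions, and so is one itself. ∎

*Proof of Theorem 3(b).* Write $c_j=c_{1,j}$ and $c'_j=c'_{1,j}$.

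*Step 1: the noise.* Let $a_n=2\log(n+1)$ and

$$
\varepsilon=\sum_nb_n\{(E_n\bmod a_n)-(\tilde E_n\bmod a_n)\}.
$$

The quotient and the remainder of an exponential variable are independent, so $\varepsilon\preceq\xi$.

The summands are symmetric and bounded by $a_nb_n$. For $\rho\in(\gamma,2)$ we have $\log\cosh u\le|u|^\rho$ and $\sum_n(a_nb_n)^\rho<\infty$. Hence $Ee^{y\varepsilon}\le\exp(C|y|^\rho)$. Chernoff's bound now gives $(\mathrm T_q)$ for all $q<\gamma/(\gamma-1)$.

Let $K_0=\int_0^\infty\log(1+x^{-2/\gamma})\,dx$. Comparing sums with integrals gives

$$
|\Pi(z)|\le\exp(K_0|z|^\gamma)\quad(z\in\mathbb C),\qquad\log\Pi(t)\sim K_0|t|^\gamma\quad(t\to\pm\infty). \tag{14}
$$

In the strip $|\operatorname{Im}z|\le1/4$,

$$
\phi(z)=\frac1{\Pi(z)}\prod_n\frac{(1-e^{-a_n(1-\mathrm ib_nz)})(1-e^{-a_n(1+\mathrm ib_nz)})}{(1-e^{-a_n})^2}.
$$

The exponentials have modulus at most $(n+1)^{-3/2}$. Also $|1+b_n^2z^2|\ge(1-b_n^2/16)\{1+b_n^2(\operatorname{Re}z)^2\}$. So in this strip,

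$$
|\phi(z)|\le C/\Pi(\operatorname{Re}z). \tag{15}
$$

Since $N_1N'_1<4$, we can choose $\sigma>0$ with $\sigma^\gamma N_1<2$ and $N'_1<2\sigma^\gamma$. Let $\varepsilon'$ have the law of $\sigma\varepsilon$.

*Step 2: reduction to independent coordinates.* For $\kappa\in(0,1)$ and an integer $L\ge2$, put $w_j=(1-\kappa)\kappa^{\lfloor j/L\rfloor}$. Take $\kappa$ small and then $L$ large. By the geometric decay of the coefficients,

$$
\sigma^\gamma\sum_j|c_j/w_j|^\gamma<2,\qquad\sum_j|c'_j/w_j|^\gamma<2\sigma^\gamma. \tag{16}
$$

Let $V=\sigma\sum_j(c_j/w_j)\xi_j$. Let $I$ be a finite set of multiples of $L$, let $i_0\ge0$, and put $W_i=\sum_{i_0<u\le i}c_{i-u}\varepsilon'_u$. We claim that

$$
(W_i)_{i\in I}\preceq(V_i)_{i\in I}, \tag{17}
$$

where the $V_i$ are independent copies of $V$.

For fixed $u$, the lags $i-u\ge0$ are distinct and congruent modulo $L$, so their weights sum to at most one. By $\varepsilon'\preceq\sigma\xi$ and Lemma 6,

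$$
(c_{i-u}\varepsilon'_u)_i\preceq(\sigma c_{i-u}\xi_{u,i}/w_{i-u})_i
$$

with independent $\xi_{u,i}$. Sum over $u$, and add the missing terms of each $V_i$. This proves (17).

*Step 3: a one-dimensional identity.* Define the entire function

$$
R(z)=\phi(z)^2\prod_j\Pi(\sigma c_jz/w_j).
$$

On $\mathbb R$ it is the characteristic function of $D$ divided by that of $V$. By (14)–(16), $|R(z)|\le C\exp(-c|\operatorname{Re}z|^\gamma)$ in the strip. By Cauchy's estimates, $R$ and its first two derivatives are integrable on $\mathbb R$. So $R$ is the Fourier transform of a real function $r$ with $|r(x)|\le C/(1+x^2)$ and $\int r=1$.

Let $S$ be an independent Cauchy variable. The density of $S+D$ is at least $c/(1+x^2)$. For small $\eta_0>0$, both

$$
\mu=\eta_0\mathcal L(0)+(1-\eta_0)\mathcal L(S+V),\qquad\nu=\eta_0\,r(x)\,dx+(1-\eta_0)\mathcal L(S+D)
$$

are therefore probability measures. Taking Fourier transforms shows that

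$$
\mu*\mathcal L(D)=\nu*\mathcal L(V)=:G. \tag{18}
$$

By (17) and (18), some random vector independent of the noise can be added to $(W_i)_{i\in I}$ to give the law $G^{\otimes I}$.

Exchanging the two models gives $\mu'$ and $G'$ with the same properties, and we may use the same $\eta_0$. Both $G$ and $G'$ have a truncated exponential convolution factor, so their densities have bounded variation. Shifting either by $u$ moves it by at most $C|u|$ in total variation.

*Step 4: the backgrounds.* Apply the invertible triangular transformation

$$
z_i=(1-B)A(B)x_i\quad(i\le T/2),\qquad z_i=(1-B)A'(B)x_i\quad(i>T/2).
$$

Under either model, $z$ is a vector $\bar z$ plus a linear function of the noise, and $\bar z$ is an invertible linear function of the background. We may therefore specify a random background through $\bar z$. Let $I$ be the multiples of $L$ in $[1,T/3]$, and $I'$ those in $[2T/3,T]$.

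Under $\alpha$, choose the following three groups of coordinates independently.

1. For $i\in I$ we have $\bar z_i=f_i-f_{i-1}$ and $z_i=\bar z_i+\varepsilon_i-\varepsilon_{i-1}$. Draw these $\bar z_i$ independently from $\mu$. As $L\ge2$, the vector $z_I$ has law $G^{\otimes I}$.

2. For $i\in I'$, write $z_i=\bar z_i+\sum_{T/3<u\le i}c'_{i-u}\varepsilon_u+e_i$. The remainder $e_i$ depends only on the noise up to time $T/3$, and $E|e_i|\le Ce^{-cT}$. By Step 3 with the models exchanged, choose $\bar z_{I'}$ so that $z_{I'}-e_{I'}$ has law $(G')^{\otimes I'}$. This vector is independent of $(z_I,e_{I'})$. Dropping $e_{I'}$ therefore costs $O(Te^{-cT})$ in total variation.

3. Draw every other $\bar z_i$ independently from $N(0,T^4)$. Each $z_i-\bar z_i$ has a bounded first moment. Dropping the noise from all these coordinates therefore costs $O(1/T)$ in total variation.

The law of $z$ is thus within $O(1/T)$ of the product law with marginals $G$ on $I$, $G'$ on $I'$, and $N(0,T^4)$ elsewhere.

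Under $\alpha'$, draw $\bar z_i=f'_i-f'_{i-1}$ independently from $\mu'$ for $i\in I'$. On $I$, use Step 3 with $i_0=0$ to give $z_I$ the law $G^{\otimes I}$. These two groups involve disjoint noise variables. Treat the remaining coordinates as before. The law of $z$ is within $O(1/T)$ of the same product law.

Finally, $\mu$ and $\mu'$ give mass at least $\eta_0$ to zero. By the law of large numbers, both backgrounds belong to $\mathcal F_T(2,\eta_0/(4L))$ with probability tending to one. ∎

*Proof of Theorem 2(b).* Choose $\gamma\in(3/2,2)$ with $q<\gamma/(\gamma-1)$. Take the pair in Proposition 3(d), padded with zeros if $p>1$, and apply Theorem 3(b). ∎
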